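# Competing with an Informed Controller in Infinite Horizon Average Reward Constrained MDPs with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In an average reward constrained Markov decision process (CMDP), regret and violation are measured along one trajectory, so even a controller that knows the model incurs them. We ask how much more a learner must incur. For linear CMDPs of dimension $d$, the answer is at most a factor $\tilde{\mathcal O}(d^3)$, up to a rounding term that disappears for binary rewards and utilities. The controller may be history-dependent, the learner runs in polynomial time, and we assume no Bellman equation, span bound, mixing or Slater condition. Under the Bellman equation of Ghosh, Zhou and Shroff (2023), this gives $\tilde{\mathcal O}(\sqrt{d^3T})$ regret and violation over $T$ steps, where the best previous efficient rate was $\tilde{\mathcal O}(T^{2/3})$. It also gives a dichotomy for every linear CMDP: either sub-linear regret and violation are impossible from some initial state, or a parameter-free algorithm achieves $\tilde{\mathcal O}(\sqrt{d^3T})$ for all large $T$.

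## 1 Introduction

A system that is never reset often has to earn reward while keeping its average utility above a threshold. Ghosh et al. (2023) gave the first guarantees for this problem under linear function approximation. Each of their three algorithms needs its own assumptions. The first needs an optimal soft-max policy with bounded bias functions. The second replaces the soft-max requirement with a Slater condition. The third also needs every policy to mix and to excite the features.

Later work improved the efficient rates but kept the stationary optimal policy and the Slater condition (Yu et al., 2026a;b). These assumptions exclude simple problems, including a communicating CMDP with two states (Section 4.2).

Such assumptions do two jobs. They ensure that the system can be *controlled*, meaning that an agent who knows the model can keep its realized reward and utility near their targets. They also bound the value functions to be estimated, so that the system can be *learned*. The first job is unavoidable, which raises the following question:

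*If a controller that knows a linear CMDP can keep regret and violation small, can a learner always do nearly as well?*

**Contribution.** We show that it can.

- Suppose an informed controller can hold the running regret and violation to $R_r$ and $R_g$ from every state. Given these two numbers, Algorithm 1 holds them to $\tilde{\mathcal O}(d^3R_r+\sqrt{d^3T})$ and $\tilde{\mathcal O}(d^3R_g+\sqrt{d^3T})$ (Theorem 1). *Linearity is the only structural assumption.* A factor $\Omega(d)$ is necessary (Proposition 1).
- Under the Bellman equation of Ghosh et al. (2023), we obtain $\tilde{\mathcal O}(\sqrt{d^3T})$ bounds in polynomial time, with no soft-max or Slater condition. They scale with the square roots of the spans (Theorem 2).
- *The evident necessary condition for sub-linear regret and violation is sufficient*, and it yields the rate $\tilde{\mathcal O}(\sqrt{d^3T})$ for large $T$ (Theorem 3).

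Related work, including the sources of our tools, is discussed in Appendix A.

## 2 Preliminaries

A CMDP $(\mathcal S,\mathcal A,\mathbb P,r,g)$ has a measurable state space, a finite action set, and deterministic reward and utility functions $r,g:\mathcal S\times\mathcal A\to[0,1]$. The threshold $b\in[0,1]$ is known. At step $t$ the agent sees $x_t$, plays $a_t$, observes $r(x_t,a_t)$ and $g(x_t,a_t)$, and moves to $x_{t+1}\sim\mathbb P(\cdot|x_t,a_t)$. Policies may be randomized and history-dependent. The symbol $\diamond$ stands for $r$ or $g$.

**Learning Metric.** For a benchmark $J\in[0,1]$, such as the optimal constrained gain, let
$$\mathrm{Regret}_J(t)=\sum_{\tau\le t}\big(J-r(x_\tau,a_\tau)\big),\qquad \mathrm{Violation}(t)=\sum_{\tau\le t}\big(b-g(x_\tau,a_\tau)\big).$$

**Definition 1.** *The triple $(J,R_r,R_g)$ is* sustainable for $m$ steps *if, for every initial state, some policy satisfies*
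$$\mathbb E\max_{0\le t\le m}\mathrm{Regret}_J(t)\le R_r,\qquad \mathbb E\max_{0\le t\le m}\mathrm{Violation}(t)\le R_g .$$

This policy may depend on the model, and we call it the *informed controller*. A learning algorithm is itself a policy, so any such bound that a learner achieves from every state is sustainable.

**Linear Function Approximation.** The following holds throughout.

**Assumption 1.** *There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ such that $\mathbb P(\cdot|x,a)=\langle\phi(x,a),\mu(\cdot)\rangle$ and $\diamond(x,a)=\langle\phi(x,a),\theta_\diamond\rangle$. The vectors $\theta_\diamond$ and the signed measures $\mu=(\mu_1,\dots,\mu_d)$ are unknown, and $\|\int f\,d\mu\|\le\sqrt d$ whenever $|f|\le1$.*

In particular, $\bar\mu=\sum_i|\mu_i|$ satisfies
$$\mathbb P(\cdot|x,a)\le\bar\mu\ \text{ for all }(x,a),\qquad \bar\mu(\mathcal S)\le d^{3/2}.\tag{1}$$
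For $\delta\in(0,1)$ put $\iota=\lceil\log_2(d|\mathcal A|T/\delta)\rceil+9$. The notation $\tilde{\mathcal O}$ hides powers of $\iota$.

## 3 Algorithm Based on State Augmentation

### 3.1 Our Approach

The learner acts in *runs*. During a run it tracks a *position*, which records reward surplus, utility surplus and elapsed time. It plans to minimize the risk that a surplus falls too low, and it abandons the run if this happens. Each run loses little, so the task is to bound the number of failed runs.

This requires estimation errors that sum to a constant over a long run. Each position has its own value function, and none has a useful span bound.

Our main observation is that a past trajectory, translated by any vector of positions, is again a trajectory of the augmented process. Along every translate, the current value function is nearly a bounded submartingale, so its squared increments have a small sum. Averaging over translates shows that the regression noise is small at a *typical* position.

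The learner might steer toward atypical positions, so we penalize each position by its noise. An informed controller started from a random position pays only the average penalty. A separate term encourages exploration.

### 3.2 Algorithm

**Parameters.** For sufficiently large absolute constants $C_0$ and $C_1$, set
$$K=48\iota^2,\quad N=2(K+\iota)^2,\quad D=8d\iota,\quad \Gamma=C_0d\iota,$$
$$\eta=\frac1{C_1KND},\quad \beta=\Big\lceil\frac{C_1N\Gamma}{\eta}\Big\rceil,\quad M=20000\,\beta ND,\quad n=\Big\lceil\frac{4T}M\Big\rceil .$$
Thus $M=\mathcal O(d^3\iota^{17})$. Put $\sigma=\sqrt{2n}$, or $\sigma=1$ if $r$ and $g$ are known to be $\{0,1\}$-valued.

**Rounding.** After each step the learner draws $y_t=(y_{r,t},y_{g,t})\in\{0,1\}^2$, with independent coordinates of means $r(x_t,a_t)$ and $g(x_t,a_t)$. Write $p(y|x_t,a_t)$ for its law, and define
$$o_t=(y_t,x_{t+1}),\qquad \psi(x,a)=\big(p(y|x,a)\phi(x,a)\big)_{y}\in\mathbb R^{4d},\qquad\psi_t=\psi(x_t,a_t).$$
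For each $[0,1]$-valued $f$ there is a vector $\theta_f$ with $\|\theta_f\|\le2\sqrt d$ and $\mathbb E[f(o_t)|x_t,a_t]=\psi_t^\top\theta_f$. We have $\|\psi\|\le1$, and taking $f=1$ gives $\|\psi\|\ge1/(2\sqrt d)$.

**Positions.** The learner keeps integer scales $\ell_r,\ell_g$ and a guess $j\in\frac1n\mathbb Z$ of the benchmark. Let $\bar b=\lfloor nb\rfloor/n$. Positions $z=(z_r,z_g,z_h)$ lie in a lattice $\mathbb L$ and move by $s_j(y)$, where
$$\mathbb L=\tfrac1{n\ell_r}\mathbb Z\times\tfrac1{n\ell_g}\mathbb Z\times\tfrac1n\mathbb Z,\qquad s_j(y)=\Big(\frac{y_r-j}{\ell_r},\frac{y_g-\bar b}{\ell_g},\frac1n\Big).$$
The box, the starting cube and the running cost are
$$\mathcal Z=\mathbb L\cap\big([-\iota,K)^2\times[0,2)\big),\quad \Xi=\mathbb L\cap\big([7,8)^2\times[0,1)\big),\quad c(z)=\min\{1,e^{-\min(z_r,z_g)}/n\}.$$
The box consists of $N$ unit *cells*, indexed by their corners $k=\lfloor z\rfloor$. For positions, $|\cdot|$ is the maximum norm, and $\kappa(z)=e^{-|z|}$.

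**Regression.** Runs are grouped into *stages*. During planning, $\sum_\tau$ ranges over the past steps of the current stage. The position and guess at step $\tau$ are $z_\tau$ and $j_\tau$. Each cell has a matrix that starts the stage at $\mathbf I$ and evolves by
$$\Lambda_{k,\tau+1}=\Lambda_{k,\tau}+\omega_{k,\tau}\psi_\tau\psi_\tau^\top,\qquad \omega_{k,\tau}=\kappa(k-z_\tau)\big/\|\psi_\tau\|_{\Lambda_{k,\tau}^{-1}} .$$
Let $\Lambda_k$ be its value at planning time. Using Lemma 7, we compute $\tilde\Lambda_k=\mathbf I+\sum_\tau\lambda_{k,\tau}\psi_\tau\psi_\tau^\top$ with nonnegative coefficients, at most $16d$ of them nonzero, such that $\Lambda_k/9\preceq\tilde\Lambda_k\preceq\Lambda_k$.

A pair $(x,a)$ is *known* if $\phi(x,a)$ lies in the span of the stage's features at planning time. By linearity, $r$, $g$ and $\psi$ can be computed at known pairs. For $z\in\mathcal Z$ and a known pair, put
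$$B_z(x,a)=\|\psi(x,a)\|_{\tilde\Lambda_{\lfloor z\rfloor}^{-1}},\qquad \rho_z(x,a)=\min\Big\{1,\ \beta\max_{z'\in\mathcal Z,\,|z'-z|<1}B_{z'}(x,a)\Big\}.$$
For an unknown pair, put $\rho_z(x,a)=1$.

**Planning.** Outside $\mathcal Z$, set $U(x,z)=1$ if $\min(z_r,z_g)<-\iota$, and $U(x,z)=0$ otherwise. For every $z\in\mathbb L$ write $f_z(y,x')=U(x',z+s_j(y))$. Let $\mathrm{clip}$ denote projection onto $[0,1]$. For $z\in\mathcal Z$, in decreasing order of $z_h$ and with $k=\lfloor z\rfloor$, define
$$\begin{aligned}
\hat\theta_z&=\Lambda_k^{-1}\textstyle\sum_\tau\omega_{k,\tau}\psi_\tau f_z(o_\tau),\\
\hat V_z&=\textstyle\sum_\tau\kappa(z-z_\tau)^2\big(f_z(o_\tau)-\mathrm{clip}(\psi_\tau^\top\hat\theta_z)\big)^2,\qquad \Delta_z=16\eta\hat V_z+4\Gamma/\eta,\\
Q(x,a,z)&=(1-\rho_z(x,a))\,\mathrm{clip}\big(\psi(x,a)^\top\hat\theta_z+\Delta_zB_z(x,a)\big),\\
U(x,z)&=\min\{1,\ c(z)+\min_aQ(x,a,z)\}.
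\end{aligned}\tag{2}$$
Here $Q=0$ at unknown pairs. Since $U$ is a risk, $\Delta_z$ is a penalty and $\rho_z$ is an incentive to explore.

---

**Algorithm 1** (input: $T,\delta,b,R_r,R_g$; halts after $T$ steps)

1. **Initialization:** $j=1$ and $\ell_\diamond=\lceil100(R_\diamond+\sigma)\rceil$.
2. Begin a stage, discarding all data.
3. If $j<0$, give up. If $\sum_\tau(j_\tau-j)>MK\ell_r$, double $\ell_r$ and go to 2.
4. Compute (2). Let $x$ be the current state. If $U(x,\xi)>1/10$ for all $\xi\in\Xi$, decrease $j$ by $1/n$ and go to 3.
5. Begin a run at some $z\in\Xi$ with $U(x,z)\le1/10$. At each step, play a minimizer of $Q(x_t,\cdot,z)$, pay $c(z)$, draw $y_t$, and add $s_j(y_t)$ to $z$. End the run when its total payment reaches $1$ (the run *fails*) or $z$ leaves $\mathcal Z$.
6. If, for some $\diamond$, $M/4$ runs of this stage have ended with $z_\diamond\ge K$, double $\ell_\diamond$ and go to 2. Otherwise, give up if the stage has had $M$ runs, and go to 3 if not.

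---

Giving up means acting arbitrarily from then on.

### 3.3 Main Results

**Theorem 1.** *Suppose $(J,R_r,R_g)$ is sustainable for $2n$ steps. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $t\le T$,*
$$\mathrm{Regret}_J(t)\le\mathcal O\big(\iota^2M(R_r+\sigma)\big),\qquad \mathrm{Violation}(t)\le\mathcal O\big(\iota^2M(R_g+\sigma)\big).$$
*It is not given $J$, and it uses $\mathrm{poly}(d,|\mathcal A|,T,\iota)$ operations on real numbers.*

Recall that $M=\tilde{\mathcal O}(d^3)$ and $n\approx4T/M$. The learner therefore does about as well as an informed controller that is restarted $M$ times. The regret bound does not involve $R_g$, and the violation bound does not involve $R_r$.

**Corollary 1.** *Let $C\ge1$ and $\alpha\in[1/2,1]$. If $(J,Cm^\alpha,Cm^\alpha)$ is sustainable for $m$ steps for every $m$, then both bounds can be made $\tilde{\mathcal O}(Cd^{3(1-\alpha)}T^\alpha)$. For binary $r$ and $g$, this holds for all $\alpha\in[0,1]$.*

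This follows by taking $R_\diamond=C(2n)^\alpha$. In this range, learners and informed controllers attain the same exponents. Some dependence on $d$ must remain.

**Proposition 1.** *Let $d\ge4$, $R\ge1$ and $T\ge dR$ be integers. For every learner there is a linear CMDP with binary $r$ and $g$ in which $(1,R,0)$ is sustainable for every horizon, yet $\mathbb E\,\mathrm{Regret}_1(T)\ge\lfloor d/2-1\rfloor R/4$.*

## 4 Square-Root Regret and Violation

Theorem 1 reduces learning guarantees to statements about a known model. We give two applications.

### 4.1 Under the Bellman Equation

The next condition is Assumption 1 of Ghosh et al. (2023).

**Assumption 2.** *An optimal stationary policy $\pi^*$ has constant gains $J_r^*$ and $J_g^*\ge b$, and there are bounded functions $v_\diamond^*$ with*
$$J_\diamond^*+v_\diamond^*(x)=\sum_a\pi^*(a|x)\Big(\diamond(x,a)+\int v_\diamond^*\,d\mathbb P(\cdot|x,a)\Big).$$

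Write $\mathrm{sp}(v)=\sup v-\inf v$.

**Theorem 2.** *Under Assumption 2, run Algorithm 1 with $R_\diamond=6\sqrt{2n(1+\mathrm{sp}(v_\diamond^*))}$. With probability at least $1-\delta$, for all $t\le T$,*
$$\mathrm{Regret}_{J_r^*}(t)\le\tilde{\mathcal O}\Big(\sqrt{d^3(1+\mathrm{sp}(v_r^*))T}\Big),\qquad \mathrm{Violation}(t)\le\tilde{\mathcal O}\Big(\sqrt{d^3(1+\mathrm{sp}(v_g^*))T}\Big).$$

Ghosh et al. (2023) obtain $\tilde{\mathcal O}(\mathrm{sp}(v_\diamond^*)\sqrt{d^3T})$ with an inefficient algorithm, provided $\pi^*$ is a soft-max policy. Their logarithmic factors are smaller than ours and do not involve $|\mathcal A|$.

### 4.2 Without the Bellman Equation

Assumption 2 fails in the following standard example. There are two states. Staying yields $(r,g)=(1,0)$ in the first and $(0,1)$ in the second, and moving yields $(0,0)$. For $b=1/2$, feasible stationary policies approach the gain $1/2$, but none attains it. A controller that moves every $\sqrt m$ steps nevertheless keeps regret and violation at $\mathcal O(\sqrt m)$ for $m$ steps.

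Call $J$ *attainable* if, for each initial state, there are policies $\pi_1,\pi_2,\dots$ such that $\mathbb E_{\pi_m}\mathrm{Regret}_J(m)\le o(m)$ and $\mathbb E_{\pi_m}\mathrm{Violation}(m)\le o(m)$. No rate and no uniformity over states is required. If $J$ is not attainable, no algorithm has sub-linear expected regret and violation from every state.

**Theorem 3.** *Suppose $J$ is attainable, and run Algorithm 1 with $R_r=R_g=\sqrt{2n}\log T$. There is a $T_0$, depending on the instance, such that for $T\ge T_0$, with probability at least $1-\delta$, both $\mathrm{Regret}_J(t)$ and $\mathrm{Violation}(t)$ are at most $\tilde{\mathcal O}(\sqrt{d^3T})$ for all $t\le T$.*

The constants hidden in this bound are absolute.

## 5 Conclusion and Future Work

In linear CMDPs, the usual assumptions are needed only to make control possible. Learning then costs a factor polynomial in $d$ and $\iota$.

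The best factor lies between $d$ and $\tilde{\mathcal O}(d^3)$, and we have not determined it. Our logarithmic factors and running time are far from practical. Handling many constraints efficiently and removing the rounding term for real-valued signals are also left open.

## References

- Batson, Spielman and Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Brafman and Tennenholtz (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*.
- Cassel and Rosenberg (2024). Warm-up free policy optimization: improved regret in linear Markov decision processes. *NeurIPS*.
- Chen, Jain and Luo (2022). Learning infinite-horizon average-reward Markov decision processes with constraints. arXiv:2202.00150.
- Doob (1953). *Stochastic Processes*. Wiley.
- Ghosh, Zhou and Shroff (2023). Achieving sub-linear regret in infinite horizon average reward constrained MDP with linear function approximation. *ICLR*.
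- Haghtalab, Roughgarden and Shetty (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Hong and Tewari (2025). A computationally efficient algorithm for infinite-horizon average-reward linear MDPs. arXiv:2504.11997.
- Littlestone and Warmuth (1986). Relating data compression and learnability. Manuscript.
- Moulin, Neu and Viano (2025). Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. arXiv:2502.13900.
- Ryabko and Hutter (2008). On the possibility of learning in reactive environments with arbitrary dependence. *Theoret. Comput. Sci.*
- Sootla et al. (2022). Sauté RL: almost surely safe reinforcement learning using state augmentation. *ICML*.
- Wang, Salakhutdinov and Yang (2020). Reinforcement learning with general value function approximation: provably efficient approach via bounded eluder dimension. *NeurIPS*.
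- Wei, Jafarnia-Jahromi, Luo and Jain (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. arXiv:2007.11849.
- Woodruff and Yasuda (2023). Online Lewis weight sampling. *SODA*.
- Yu, Baek and Lee (2026a). Learning weakly communicating average-reward CMDPs: strong duality and improved regret. arXiv:2605.11586.
- Yu, Bae and Lee (2026b). Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
- Zhang, Lee, Chen and Du (2024). Horizon-free regret for linear Markov decision processes. arXiv:2403.10738.
- Zurek and Chen (2025). Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238.

**Organization of Appendix.** Appendix A reviews related work and Appendix B compares the bounds. Appendices C and D contain the proofs for Sections 3 and 4.

## A Related Work

For weakly communicating tabular CMDPs, Chen et al. (2022) obtained the rate $T^{2/3}$ efficiently and $\sqrt T$ inefficiently. Yu et al. (2026b) obtained $\sqrt T$ efficiently. For linear CMDPs, Yu et al. (2026a) improved the efficient rate of Ghosh et al. (2023) from $T^{3/4}$ to $T^{2/3}$. Unconstrained linear MDPs were treated under the Bellman optimality equation by Wei et al. (2021) and Hong and Tewari (2025). All of these bounds depend on bias spans.

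Two results are close in spirit to Theorem 1. Ryabko and Hutter (2008) derive asymptotic learnability of countable classes of environments from a recoverability condition. Zurek and Chen (2025) prove span-based oracle inequalities with a generative model.

Zhang et al. (2024) give an inefficient horizon-free algorithm for linear MDPs. Applying it directly to our augmented process would not suffice, since that process has dimension polynomial in $T$.

Several of our tools are borrowed.

- Tracking the constraint in the state appears in Sootla et al. (2022) and Yu et al. (2026b).
- The factor $1-\rho_z$ is a soft form of R-max (Brafman and Tennenholtz, 2002), as used by Cassel and Rosenberg (2024) and Moulin et al. (2025).
- The regression weights come from online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023).
- Bonuses built from subsampled data appear in Wang et al. (2020).
- Lemma 2 combines sample compression (Littlestone and Warmuth, 1986) with domination by a fixed measure, as in smoothed online learning (Haghtalab et al., 2021).

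To our knowledge, the comparison with an arbitrary informed controller and the translation argument of Lemmas 4 and 5 are new.

## B Comparison of Results

| Source | Rate in $T$ | Efficient | Main requirements beyond linearity |
|---|---|---|---|
| Ghosh et al., Algorithm 1 | $\sqrt T$ | no | Assumption 2, soft-max $\pi^*$ |
| Ghosh et al., Algorithm 2 | $T^{3/4}$ | yes | Assumption 2, Slater |
| Ghosh et al., Algorithm 3 | $\sqrt T$ | yes | mixing, excitation, Slater |
| Yu et al. (2026a) | $T^{2/3}$ | yes | Assumption 2, Slater, weakly communicating |
| Yu et al. (2026b) | $\sqrt T$ | yes | as in the previous row, and tabular |
| Corollary 1 | $T^\alpha$ | yes | an informed controller achieves $T^\alpha$ |
| Theorem 2 | $\sqrt T$ | yes | Assumption 2 |
| Theorem 3 | $\sqrt T$, for large $T$ | yes | sub-linear rates are possible |

## C Proof of the Results of Section 3

**Notations.** We assume $T\ge M$, since Theorem 1 is trivial otherwise. We also assume $R_\diamond\le2n$, since larger inputs can be truncated without affecting sustainability.

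Let $\int F(z)\,dz=(n^3\ell_r\ell_g)^{-1}\sum_{z\in\mathbb L}F(z)$. Under this measure $\Xi$ has mass $1$ and $\mathcal Z$ has mass $N$. Also $\int\kappa\le\kappa_0:=\sum_{k\in\mathbb Z^3}e^{1-|k|}$, an absolute constant.

For a call of (2) and $z\in\mathcal Z$, write $k=\lfloor z\rfloor$ and
$$m_z(x,a)=\psi(x,a)^\top\theta_{f_z}\in[0,1],\quad \epsilon_{z,\tau}=f_z(o_\tau)-m_z(x_\tau,a_\tau),\quad V_z=\sum_\tau\kappa(z-z_\tau)^2\epsilon_{z,\tau}^2 .$$
Put $w_{k,\tau}=\kappa(k-z_\tau)\|\psi_\tau\|_{\Lambda_{k,\tau}^{-1}}\in[0,1]$. By the choice of $\tilde\Lambda_k$, we have $\|\psi\|_{\Lambda_k^{-1}}\le B_z\le3\|\psi\|_{\Lambda_k^{-1}}$.

A scale can be doubled only while it is at most $T$: line 3 requires $MK\ell_r<T$, and line 6 requires $(K-8)\ell_\diamond\le T$. Hence there are always at most $2\iota$ stages.

### C.1 Proof of Theorem 1

We state six lemmas, combine them, and then prove them. The first three control the regression.

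**Lemma 1.** *Throughout a stage, for every cell $k$, we have $\Lambda_{k,\tau}\preceq T^2\mathbf I$, $\|\omega_{k,\tau}\psi_\tau\|\le T$ and $\sum_\tau w_{k,\tau}\le D$. Consequently, for $z\in\mathcal Z$ and $k=\lfloor z\rfloor$,*
$$\sum_\tau\kappa(z-z_\tau)\|\psi_\tau\|_{\Lambda_k^{-1}}\le3D.\tag{3}$$

A call of (2) is *accurate* if, for all $z\in\mathcal Z$,
$$\Big\|\sum_\tau\omega_{k,\tau}\psi_\tau\epsilon_{z,\tau}\Big\|_{\Lambda_k^{-1}}\le8\eta V_z+\frac\Gamma\eta,\qquad \Big|\sum_\tau\kappa(z-z_\tau)^2m_z(x_\tau,a_\tau)\epsilon_{z,\tau}\Big|\le\frac{V_z}4+4\Gamma.\tag{4}$$

**Lemma 2.** *With probability at least $1-\delta/3$, all calls are accurate.*

**Lemma 3.** *In an accurate call, for every $z\in\mathcal Z$, we have $\Delta_z\le24\eta V_z+6\Gamma/\eta$. Moreover, $Q(\cdot,\cdot,z)\ge m_z-\rho_z$ at all pairs, and $Q(\cdot,\cdot,z)\le(1-\rho_z)(m_z+2\Delta_zB_z)$ at known pairs.*

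The next lemma is the central step. It says that the penalty is small on average over positions.

**Lemma 4.** *In an accurate call, $\int_{\mathcal Z}\Delta_z\,dz\le\beta/40$.*

**Lemma 5.** *In an accurate call with $j\le J$, every state $x$ satisfies $\min_{\xi\in\Xi}U(x,\xi)\le1/10$.*

**Lemma 6.** *Outside an event of probability $\delta/3$, if all calls are accurate then every stage has fewer than $M/4$ failed runs.*

**Combining the lemmas.** Work on the events of Lemmas 2 and 6, and let $j^*=\lfloor nJ\rfloor/n$. By Lemma 5, $j\ge j^*\ge0$ throughout.

A run that leaves $\mathcal Z$ below $-\iota$ pays $1$ on its last step, and so fails. A run that reaches $z_h\ge2$ lasts more than $n$ steps, so there are at most $T/n\le M/4$ such runs. Every other completed run ends with $z_r\ge K$ or $z_g\ge K$. By Lemma 6, a scale is therefore doubled no later than the $M$-th run of a stage, and the algorithm never gives up.

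Define
$$W_r(t)=\sum_{\tau\le t}(y_{r,\tau}-j^*),\qquad W_g(t)=\sum_{\tau\le t}(y_{g,\tau}-\bar b).$$
During a run, $W_\diamond$ changes by $\ell_\diamond$ times the displacement of $z_\diamond$. For $\diamond=r$ it also gains the nonnegative terms $j_\tau-j^*$. The displacement is always at least $-\iota-9\ge-2\iota$. It is at least $K-2\iota$ if the run ends with $z_\diamond\ge K$.

Fix $\diamond$, and consider the period during which $\ell_\diamond$ has a given value $\ell$. It contains at most $2\iota M$ runs, so $W_\diamond$ never falls more than $4\iota^2M\ell$ below its value at the start of the period. If the period ends with a doubling, in either line 3 or line 6, its net gain is at least
$$MK\ell/4-4\iota^2M\ell=4\iota^2M\cdot2\ell .$$
This covers the largest possible loss in the next period. Hence, for all $t\le T$,
$$W_\diamond(t)\ge-4\iota^2M\lceil100(R_\diamond+\sigma)\rceil .$$

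Finally,
$$\mathrm{Regret}_J(t)=t(J-j^*)-W_r(t)+\sum_{\tau\le t}\big(y_{r,\tau}-r(x_\tau,a_\tau)\big),$$
and similarly for the violation. The first term is at most $T/n\le M/4$. The last sum vanishes for binary signals. In general, by the maximal Azuma–Hoeffding inequality, it is at most $\sqrt{T\iota}\le\sqrt{Mn\iota}$ for both signals and all $t$, with probability at least $1-\delta/3$. This proves the bounds.

As for the running time, both $|\mathcal Z|=Nn^3\ell_r\ell_g$ and the number of calls are polynomial. The function $U$ is evaluated only at visited states. ∎

### C.2 Proof of Lemma 1

If $\lambda$ is the largest eigenvalue of $\Lambda_{k,\tau}$, then $\|\omega_{k,\tau}\psi_\tau\|\le\sqrt\lambda$. One update therefore increases $\sqrt\lambda$ by at most $1/2$, so $\sqrt\lambda\le T$ throughout.

The update multiplies the determinant by $1+w_{k,\tau}$. Since $w\le\log_2(1+w)$ on $[0,1]$, we get $\sum_\tau w_{k,\tau}\le4d\log_2T^2\le D$. Inequality (3) follows from $\Lambda_k\succeq\Lambda_{k,\tau}$ and $\kappa(z-z_\tau)\le e\,\kappa(k-z_\tau)$. ∎

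### C.3 Proof of Lemma 2

*Describing the value functions.* The function $f_z$ involves four positions and at most $108$ matrices $\tilde\Lambda_k$. It is determined by:

1. a list of $q=\mathcal O(d)$ visited pairs, giving a basis of the known subspace and the supports of these matrices;
2. $\mathcal O(1)$ discrete choices, recording which positions lie outside $\mathcal Z$ and which matrices each position uses;
3. $\mathcal O(d)$ real numbers, namely the coefficients $\lambda_{k,\tau}$ and the values of $\hat\theta$, $\Delta$ and $c$ at the four positions.

By Lemma 1, $\lambda_{k,\tau}\le4dT^2$ and $\|\hat\theta\|\le T^2$. Also $\Delta\le20T$.

Fix items 1 and 2. If two matrices that dominate $\mathbf I$ differ by $\varepsilon$ in operator norm, the corresponding widths $B$ differ by at most $\varepsilon$. So the function is $T^{\mathcal O(1)}$-Lipschitz in item 3, in the supremum norm.

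We use two families of weights. Both lie in $[-1,1]$ and are determined before $o_\tau$ is drawn:

- $\gamma_\tau$ is $u^\top\omega_{k,\tau}\psi_\tau$ truncated to $[-\kappa(k-z_\tau),\kappa(k-z_\tau)]$, where $k$ is a cell and $\|u\|\le1$;
- $\gamma_\tau=\pm\kappa(z-z_\tau)^2\,\mathrm{clip}(u^\top\psi_\tau)$, where $z\in[-\iota,K]^3$ and $\|u\|\le2\sqrt d$.

Set $\gamma_\tau=0$ after the algorithm gives up. These weights are also $T^{\mathcal O(1)}$-Lipschitz in their real parameters.

We claim that with probability at least $1-\delta/3$,
$$\sum_\tau\gamma_\tau\epsilon_\tau\le\alpha\sum_\tau\gamma_\tau^2\epsilon_\tau^2+\Gamma/\alpha,\qquad \epsilon_\tau=f(o_\tau)-\psi_\tau^\top\theta_f,\tag{5}$$
for all time intervals, all such functions $f$ and weights $\gamma$, and both $\alpha\in\{\eta,1/4\}$.

*Change of measure.* Fix an interval, $q$ times, $q$ actions, the discrete choices, the real parameters and $\alpha$. Define $f$ by pairing the listed actions with the states at the listed times. Let $I$ be the set of listed times greater than $1$.

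Consider a modified process in which $x_\tau$, for $\tau\in I$, is drawn independently from $\bar\mu/\bar\mu(\mathcal S)$. By (1), the true law of the trajectory is at most $d^{3q/2}$ times the modified law.

In the modified process these states can be drawn before the interaction begins. Conditionally on them, $f$ is fixed, and the terms $\gamma_\tau\epsilon_\tau$ with $\tau+1\notin I$ are martingale differences in $[-1,1]$. We have $e^{v-v^2}\le1+v$ for $|v|\le1/2$. So the exponential of $\sum(\alpha\gamma_\tau\epsilon_\tau-\alpha^2\gamma_\tau^2\epsilon_\tau^2)$, summed over these terms, has mean at most $1$. The remaining terms contribute at most $q$ to the left side of (5).

By Markov's inequality, under the true law,
$$\Pr\Big(\sum_\tau\gamma_\tau\epsilon_\tau>\alpha\sum_\tau\gamma_\tau^2\epsilon_\tau^2+\frac\Gamma{2\alpha}+q\Big)\le d^{3q/2}e^{-\Gamma/2}.$$
Discretize the real parameters at scale $T^{-\mathcal O(1)}$, so that the difference between the two sides changes by at most $1$. There are then $(T|\mathcal A|)^qT^{\mathcal O(d)}=e^{\mathcal O(d\iota)}$ choices in all. A union bound proves (5) when $C_0$ is large.

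*Deriving (4).* For the first inequality, take $\alpha=\eta$ and the first family, with the vector $u$ that attains the norm subject to $\|u\|_{\Lambda_k}=1$. Then $\|u\|\le1$. The truncation is inactive because $|u^\top\psi_\tau|\le\|\psi_\tau\|_{\Lambda_{k,\tau}^{-1}}$. Finally, $\gamma_\tau^2\le8\kappa(z-z_\tau)^2$.

For the second inequality, take $\alpha=1/4$ and the second family with $u=\theta_{f_z}$. ∎

### C.4 Proof of Lemma 3

Let $e_z=\|\hat\theta_z-\theta_{f_z}\|_{\Lambda_k}$. We have
$$\hat\theta_z-\theta_{f_z}=\Lambda_k^{-1}\Big(\sum_\tau\omega_{k,\tau}\psi_\tau\epsilon_{z,\tau}-\theta_{f_z}\Big),$$
so (4) gives $e_z\le8\eta V_z+2\Gamma/\eta$.

All residuals lie in $[-1,1]$, so by (3),
$$|\hat V_z-V_z|\le2e_z\sum_\tau\kappa(z-z_\tau)^2\|\psi_\tau\|_{\Lambda_k^{-1}}\le6De_z .$$
For $C_1\ge96$ we have $96\eta D\le1$. Thus $e_z\le8\eta\hat V_z+e_z/2+2\Gamma/\eta$, which says $e_z\le\Delta_z$. In the other direction,
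$$\Delta_z\le16\eta V_z+e_z+4\Gamma/\eta\le24\eta V_z+6\Gamma/\eta .$$

At a known pair, $|\psi^\top\hat\theta_z-m_z|\le\Delta_zB_z$. The clipped quantity in $Q$ therefore lies between $m_z$ and $m_z+2\Delta_zB_z$, which gives both bounds on $Q$. At an unknown pair, $Q=0\ge m_z-1$. ∎

### C.5 Proof of Lemma 4

For every $z\in\mathbb L$ and every past step $\tau$ of the stage, let
$$G_\tau(z)=f_z(o_\tau)^2-U(x_\tau,z)^2+2c(z).$$
Outside $\mathcal Z$ we have $G_\tau(z)\ge0$, because there either $U(x_\tau,z)=0$ or $c(z)=1$.

*A bound at each position.* Fix $z\in\mathcal Z$ and abbreviate $m=m_z(x_\tau,a_\tau)$. The pair $(x_\tau,a_\tau)$ is known, so Lemma 3 gives
$$U(x_\tau,z)\le c(z)+m+6\Delta_z\|\psi_\tau\|_{\Lambda_k^{-1}} .$$
For $U,m\in[0,1]$ we have $U^2-m^2\le2(U-m)_+$. Therefore
$$\epsilon_{z,\tau}^2=f_z(o_\tau)^2-m^2-2m\epsilon_{z,\tau}\le G_\tau(z)+12\Delta_z\|\psi_\tau\|_{\Lambda_k^{-1}}-2m\epsilon_{z,\tau}.$$
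Multiply by $\kappa(z-z_\tau)^2$ and sum over $\tau$. With $G(z)=\sum_\tau\kappa(z-z_\tau)^2G_\tau(z)$, inequalities (3) and (4) give
$$V_z\le G(z)+36D\Delta_z+V_z/2+8\Gamma .$$
Take $C_1\ge3456$, so that $\eta D\le1/3456$. Substituting the bound on $\Delta_z$ from Lemma 3 yields $V_z\le4G(z)+896D\Gamma/\eta$. Using that bound once more,
$$\Delta_z\le96\eta\,G(z)+13\Gamma/\eta .\tag{6}$$

*Summing over translates.* For $z_0\in\mathbb L$, define
$$A(x,z_0)=\int\kappa(z-z_0)^2U(x,z)^2\,dz\in[0,\kappa_0].$$
Let $z_\tau^+=z_\tau+s_{j_\tau}(y_\tau)$ be the position just after step $\tau$. Its distance from $z_\tau+s_j(y_\tau)$ is $\upsilon_\tau=(j_\tau-j)/\ell_r\in[0,1]$. The lattice is invariant under translation by $s_j(y_\tau)$, so
$$\int\kappa(z-z_\tau)^2f_z(o_\tau)^2\,dz=A\big(x_{\tau+1},z_\tau+s_j(y_\tau)\big)\le e^{2\upsilon_\tau}A(x_{\tau+1},z_\tau^+).$$
We also have $e^{2\upsilon_\tau}\le1+7\upsilon_\tau$ and $\kappa(z-z_\tau)c(z)\le c(z_\tau)$. Hence
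$$\int\kappa(z-z_\tau)^2G_\tau(z)\,dz\le A(x_{\tau+1},z_\tau^+)-A(x_\tau,z_\tau)+7\kappa_0\upsilon_\tau+2\kappa_0c(z_\tau).$$

The $A$-terms telescope within each run. There are at most $M$ runs, each pays at most $2$ in total, and $\sum_\tau\upsilon_\tau\le MK$ by line 3. Since $G\ge0$ outside $\mathcal Z$,
$$\int_{\mathcal Z}G(z)\,dz\le\int G(z)\,dz\le\kappa_0(M+7MK+4M)\le12\kappa_0MK .$$
Integrating (6) gives
$$\int_{\mathcal Z}\Delta_z\,dz\le1152\,\kappa_0\,\eta MK+13N\Gamma/\eta .$$
Here $\eta MK=20000\beta/C_1$ and $N\Gamma/\eta\le\beta/C_1$. The right side is thus at most $\beta/40$ when $C_1$ is large. ∎

### C.6 Proof of Lemma 5

Hold the planned functions fixed. Consider a fresh trajectory of $2n$ steps of the informed controller from $x$, with rounded signals $y_t$, and put $S_t=\sum_{i<t}s_j(y_i)$.

Let $\mathcal B$ be the event that the $r$- or $g$-coordinate of some $S_t$, $t\le2n+1$, is below $-1$. By Doob's $L^2$ inequality, the largest partial sum of the rounding errors of either signal has mean at most $\sigma$. We have $j\le J$, $\bar b\le b$ and $\ell_\diamond\ge100(R_\diamond+\sigma)$. Markov's inequality therefore gives $\Pr(\mathcal B)\le2/100$.

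Define $\rho_t^*=1$ if $(x_t,a_t)$ is unknown. Otherwise define
$$\rho_t^*=\min\Big\{1,\ \beta\max_{z\in(\Xi+S_t)\cap\mathcal Z}B_z(x_t,a_t)\Big\},$$
where an empty maximum is $0$. Any two points of $\Xi+S_t$ are at distance less than $1$. So each $z\in(\Xi+S_t)\cap\mathcal Z$ has $\rho_z(x_t,a_t)\ge\rho_t^*$. If $\rho_t^*<1$, it also has $B_z(x_t,a_t)\le\rho_t^*/\beta$. Lemma 3 then gives, for each such $z$,
$$U(x_t,z)\le c(z)+(1-\rho_t^*)\,m_z(x_t,a_t)+2\rho_t^*\Delta_z/\beta .$$

Fix $\xi\in\Xi$. Iterate this inequality along $z=\xi+S_t$ until the position leaves $\mathcal Z$ or $\mathcal B$ occurs. This takes at most $2n$ steps. The terminal value of $U$ is $0$ off $\mathcal B$, and the running costs total at most $2e^{-6}\le1/100$. Setting $\Delta_z=0$ outside $\mathcal Z$, we obtain
$$U(x,\xi)\le\frac3{100}+\frac2\beta\,\mathbb E\sum_{t\le2n}\rho_t^*\prod_{i<t}(1-\rho_i^*)\,\Delta_{\xi+S_t}.$$
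The coefficients of $\Delta_{\xi+S_t}$ sum to at most $1$ and do not depend on $\xi$. Integrating over $\xi\in\Xi$ and applying Lemma 4 gives
$$\int_\Xi U(x,\xi)\,d\xi\le\frac3{100}+\frac1{20}<\frac1{10}.\qquad∎$$

### C.7 Proof of Lemma 6

Write $\rho_t=\rho_{z_t}(x_t,a_t)$. Call a run *informative* if its sum of $\rho_t$ exceeds $1/20$.

*Informative runs.* At most $d$ runs of a stage play an unknown pair. Consider any other informative run.

If some $\det\Lambda_{k,t}$ doubles during the run, then $\sum_tw_{k,t}\ge\ln2$. Otherwise $\Lambda_{k,t}\preceq2\Lambda_k$ for all cells throughout the run. In that case each step has a cell $k$ with $|k-z_t|<2$ and
$$\rho_t\le3\sqrt2\,\beta\|\psi_t\|_{\Lambda_{k,t}^{-1}}\le32\beta w_{k,t}.$$
In both cases the run adds at least $1/(640\beta)$ to $\sum_{k,t}w_{k,t}$. By Lemma 1, this sum is at most $ND$ over the stage. So the stage has at most $d+640\beta ND\le M/25$ informative runs.

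*Other runs.* Accuracy of a call is determined by the history before its run. Condition on such a history, and suppose the call is accurate. Let $P_t$ be the payment made in the run before step $t$, and put $Y_t=\min\{1,P_t+U(x_t,z_t)\}$. By Jensen's inequality and Lemma 3,
$$\mathbb E[Y_{t+1}\mid\text{past}]\le\min\{1,\ P_t+c(z_t)+m_{z_t}(x_t,a_t)\}\le Y_t+\rho_t .$$

Stop when the run ends, or just before the step that would take $\sum\rho_t$ above $1/20$. This is a stopping time, because $\rho_t$ is known before the transition. The stopped value of $Y$ has mean at most $1/10+1/20$. It equals $1$ if the run fails without being informative, so that event has conditional probability at most $3/20$.

By the Azuma–Hoeffding inequality, a given stage has more than $M/5$ such runs with probability at most $e^{-M/200}$. There are at most $2\iota$ stages, and $2\iota e^{-M/200}\le\delta/3$. The lemma follows because $M/5+M/25<M/4$. ∎

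### C.8 Proof of Proposition 1

Take $g=b=0$, $d-2$ actions, and three states: a hub, a pit and an absorbing goal. The reward is $0$ in the pit and $1$ elsewhere. At the hub, one action $a^*$ leads to the goal and all others lead to the pit. The pit returns to the hub with probability $1/R$ per step. Use one unit feature for each hub action, one for the pit and one for the goal. Always playing $a^*$ sustains $(1,R,0)$.

Start at the hub, draw $a^*$ uniformly, and let $h=\lfloor d/2-1\rfloor$. Draw the successive pit sojourn times $X_1,X_2,\dots$ in advance. Conditionally on these and on the learner's randomness, its first $h$ hub actions all differ from $a^*$ with probability at least $1/2$.

On that event, since $T\ge h(R+1)$, the regret is at least $\sum_{i\le h}\min(X_i,R)$. Each term has mean $R(1-(1-1/R)^R)\ge R/2$. Hence some $a^*$ gives expected regret at least $hR/4$. ∎

### C.9 Supporting Results

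**Lemma 7** (Batson et al., 2012). *Given $v_1,\dots,v_m\in\mathbb R^p$, one can compute in polynomial time nonnegative numbers $\lambda_i$, at most $4p$ of them nonzero, such that*
$$\tfrac19\sum_iv_iv_i^\top\preceq\sum_i\lambda_iv_iv_i^\top\preceq\sum_iv_iv_i^\top .$$

## D Proof of the Results of Section 4

### D.1 Proof of Theorem 2

Follow $\pi^*$ from any state. Put $H=\mathrm{sp}(v_\diamond^*)$ and $S_t=\sum_{i\le t}(\diamond(x_i,a_i)-J_\diamond^*)$. By Assumption 2, $S_t+v_\diamond^*(x_{t+1})-v_\diamond^*(x_1)$ is a martingale.

It follows that the conditional mean of $S_m-S_t$, given the history up to $x_{t+1}$, is at most $H$ in absolute value. Expanding the square gives $\mathbb ES_m^2\le m(1+2H)$. Doob's inequality, applied to the martingale, then gives
$$\mathbb E\max_{t\le m}|S_t|\le\min\big\{m,\ 3H+2\sqrt{m(1+2H)}\big\}\le6\sqrt{m(1+H)}.$$
Since $J_g^*\ge b$, the triple $(J_r^*,R_r,R_g)$ is sustainable for $2n$ steps.

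If $T\ge M$, apply Theorem 1 and use $M\sqrt n\le\sqrt{5MT}$. If $T<M$, use the trivial bound $T\le\sqrt{MT}$. ∎

### D.2 Proof of Theorem 3

We show that there is a finite $C$ such that $(J,C\sqrt m,C\sqrt m)$ is sustainable for $m$ steps for every $m$. Theorem 1 then applies as soon as $\log T\ge C$. In this proof, $\mathcal O(\cdot)$ may depend on the instance, but not on $m$ or the initial state.

*Reaching a closed set.* By (1), Lemma 8 below applies to every stationary policy. Apply it first to the uniformly random policy. Each of its ergodic sets is closed under every action. Uniform play enters one of them in bounded mean time, at expected cost $\mathcal O(1)$. It therefore suffices to build a controller inside each such set $E$.

By Lemma 8(ii) and (iv), uniform play reaches any fixed $F\subseteq E$ with $\bar\mu(F)>0$ in bounded mean time from anywhere in $E$. Indeed, for some $m_0$ the expected number of visits to $F$ in $m_0$ steps is at least $1$ from every start. The probability of a visit in that time is then at least $1/m_0$.

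*An invariant measure that meets both targets.* Fix $x\in E$ and take the policies $\pi_m$ given by attainability. Average the laws of $(x_t,a_t)$ under $\pi_m$ over $2\le t\le m$. By (1), these averages have densities in $[0,1]$ with respect to $\bar\mu|_E$ times counting measure.

By weak compactness in $L^2$, a subsequence converges, against every bounded measurable function, to a probability measure $\nu$ on $E\times\mathcal A$. Then $\int r\,d\nu\ge J$ and $\int g\,d\nu\ge b$. Shifting time by one step changes the averaged state law by $\mathcal O(1/m)$. So the state marginal of $\nu$ is invariant for the stationary policy $\pi(a|x)=\nu(a|x)$.

Apply Lemma 8 to $\pi$. The marginal equals $\sum_ip_i\nu_i$, where we keep only terms with $p_i>0$, and $\nu_i$ is carried by an ergodic set $F_i$ of $\pi$. Let $J_{\diamond,i}$ be the mean of $\diamond$ under $\nu_i$ and $\pi$. Then
$$\sum_ip_iJ_{r,i}\ge J,\qquad \sum_ip_iJ_{g,i}\ge b.\tag{7}$$
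Also $\nu_i(F_i\cap E)=1$, so $\bar\mu(F_i\cap E)>0$.

*Time sharing.* The controller repeats the following cycle. For each $i$ in turn, it plays uniformly until it is in $F_i$, and then follows $\pi$ for a block of $\lceil p_i\sqrt m\rceil$ steps. The first $\lceil\sqrt m\rceil$ cycles cover at least $m$ steps. Over these cycles, the running regret and violation have three sources.

1. Uniform play lasts $\mathcal O(\sqrt m)$ steps in expectation.
2. By (7), the block means $J_{\diamond,i}$ fall short of the targets by $\mathcal O(1)$ in total over a complete cycle. Over an incomplete cycle they fall short by $\mathcal O(\sqrt m)$.
3. Within a block, consider the conditional expectation of the block's total of $\diamond-J_{\diamond,i}$. By Lemma 8(iv), this martingale stays within $\mathcal O(1)$ of the partial sums, and so has increments $\mathcal O(1)$. There are $\mathcal O(\sqrt m)$ blocks and $\mathcal O(m)$ block steps. Concatenating the martingales and applying Doob's inequality bounds the expected maximal fluctuation by $\mathcal O(\sqrt m)$.

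Adding the three contributions proves the claim. ∎

### D.3 Supporting Results

A kernel dominated by a finite measure satisfies Doeblin's condition. We use the following classical consequences.

**Lemma 8** (Doob, 1953, Chapter V, §5). *Let $P$ be a Markov kernel with $P(x,\cdot)\le\bar\mu$ for all $x$, where $\bar\mu$ is finite. There are finitely many disjoint ergodic sets $E_i$, carrying invariant probability measures $\nu_i$, such that:*

*(i) $P(x,E_i)=1$ for $x\in E_i$, and the mean time to enter $\bigcup_iE_i$ is bounded over initial states;*

*(ii) $\nu_i$ and $\bar\mu$ have the same null sets within $E_i$;*

*(iii) every invariant probability measure is a mixture of the $\nu_i$;*

*(iv) $\sup_{x\in E_i}\sup_m\big\|\sum_{t<m}(P^t(x,\cdot)-\nu_i)\big\|_{TV}<\infty$.*
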